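# THE PRICE OF QUALITATIVE ROBUSTNESS IN THE NORMAL LOCATION MODEL

Claude

*Autonomous unpublished manuscript*

A sequence of estimators is robust in Hampel's sense if a change of size $\delta$ in the law of the observations changes the law of the estimator by at most $\omega(\delta)\to0$, in Prokhorov distance and uniformly in the sample size $n$. For the normal location model with known variance, the least deficiency compatible with a prescribed modulus $\omega$ is determined up to absolute constant factors. This is done for a regular class of moduli, ranging from almost linear ones to those whose cost vanishes in the limit. Full efficiency is compatible with every modulus of larger order than $\delta$, and with no linear one. The smallest modulus compatible with bounded deficiency is asymptotic to $\delta\,(8\log(1/\delta))^{1/2}$, and any constant below 8 costs a power of $n$. The same threshold is obtained for $\Pi$-robustness.

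**1. Introduction and motivation.** The definition of robustness in Hampel (1971) asks that for every $\varepsilon$ there be a $\delta$ which serves all sample sizes at once. It does not ask how $\varepsilon$ and $\delta$ are related. The last example of that paper, the normal scores estimator, is robust and also fully efficient at the normal model, so to first order robustness costs nothing. We ask what it costs when the relation $\varepsilon=\omega(\delta)$ is prescribed and the cost is counted in observations, as a deficiency in the sense of Hodges and Lehmann (1970). In particular, how robust can an estimator be if it may waste only a bounded number of observations?

We answer this for the normal location model with known variance. Write the modulus as $\omega(\delta)=\delta(1+2c(\delta))$. The first term accounts for rounding, and the second for carrying mass $\delta$ from $-c(\delta)$ to $c(\delta)$. Let $q(\delta)$ be the normal tail probability beyond $c(\delta)$. When $n\delta^2\le q(\delta)$, such a transfer cannot be detected reliably from $n$ observations. The estimator must then clip the observations at about $c(\delta)$ even when the model is true, and this wastes about $nq(\delta)/c(\delta)^2$ of them. Under monotonicity conditions on $q$, Theorem 3 shows that this quantity, taken at the root of $n\delta^2=q(\delta)$, is the exact order of the least deficiency. The lower bound holds for all estimators. The upper bound is attained by monotone, translation equivariant ones. The whole cost comes from the uniformity in $n$ (Example (iii)).

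The closest earlier result is Hampel's optimality lemma (see Hampel (1974)). According to it, the estimators of Huber (1964) minimize the asymptotic variance under a bound on the influence curve. That lemma, and the bias bounds of He and Simpson (1993), concern the limiting functional. Huber (1968) treats finite samples with a known amount of contamination, and Rieder, Kohl and Ruckdeschel (2008) treat an unknown amount to first order. Estimators combining full efficiency with some form of robustness were given by Beran (1977) and Gervini and Yohai (2002), among others. Deficiencies of particular rank tests were found by Albers, Bickel and van Zwet (1976). Iverson, Kamath, Mouzakis and Smith (2026) study how far the value of an estimator moves when part of the sample is replaced. We know of no earlier result relating the modulus in Hampel's definition to the deficiency.

Two of our devices are borrowed. The lower bound is a constrained risk argument of the kind used by Brown and Low (1996). The estimator is built by keeping an efficient statistic within a given distance of a safer one, as in Efron and Morris (1971), Bickel (1984) and Maronna and Yohai (2015); this is repeated on many scales in the manner of Lepskii (1990). The main difficulty is that the modulus must be controlled to within a relative error of order $c(\delta)^{-2}$ for all $n$, including those for which the sample rarely contains a gross error. The constant factors in the deficiency are not optimized.

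**2. Definition of the modulus and of the deficiency.** Let $\Phi_\theta$ be the normal law with mean $\theta$ and variance 1. We write $\Phi$ for $\Phi_0$ and for its distribution function, $\varphi$ for its density, $\bar\Phi=1-\Phi$, and $z(u)=\bar\Phi^{-1}(u)$. Throughout, $L=\log(1/\delta)$.

Let $A^\varepsilon$ be the closed $\varepsilon$-neighborhood of $A$. The Prokhorov distance $\pi(P,Q)$ is the infimum of all $\varepsilon$ such that $P(A)\le Q(A^\varepsilon)+\varepsilon$ for all Borel sets $A$. By Strassen (1965), on a complete separable metric space $\pi(P,Q)\le\varepsilon$ iff there are random elements with laws $P$ and $Q$ whose distance exceeds $\varepsilon$ with probability at most $\varepsilon$.

An estimator $T_n$ is a measurable symmetric real function of $n$ real observations. Its law for independent observations from $G$ is $\mathscr L_G(T_n)$.

DEFINITION. The *modulus* of $\{T_n\}$ is $\omega(\delta)=\sup_n\omega_n(\delta)$, where
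$$\omega_n(\delta)=\sup\{\pi(\mathscr L_{\Phi_\theta}(T_n),\mathscr L_G(T_n)):\ \theta\in\mathbb R,\ \pi(\Phi_\theta,G)\le\delta\}.$$
The *deficiency* $d_n$ of $T_n$ is defined by
$$\sup_\theta E_\theta(T_n-\theta)^2=1/n+d_n/n^2 .$$
The sequence is *efficient* iff $d_n=o(n)$.

Thus $\omega(0+)=0$ is Hampel's condition (A), uniformly in $\theta$. The arithmetic mean $\bar X$ attains the maximal risk of $T_n$ with $d_n/(1+d_n/n)$ fewer observations.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities up to absolute constants. In Theorems 1 and 2 and their lemmas, "$n$ large" means that $n$ exceeds an absolute constant. A quantity is *negligible* if it is $\lesssim\exp(-n^a)$ for an absolute $a>0$.

We use some standard facts on the normal tail. The function $m=\varphi/\bar\Phi$ increases, and for $c\ge1$ we have $c\le m(c)\le c+1$ and $m(c)-c\asymp1/c$. Hence, for $c\ge1$ and $s\ge0$,
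$$\bar\Phi(c+s)\le e^{-cs}\bar\Phi(c),\qquad \bar\Phi(c-s)\le e^{(c+1)s}\bar\Phi(c).\tag{1}$$
For $u\le\bar\Phi(1)$,
$$z(u)^2\le2\log(1/u),\qquad z(u)^2=2\log(1/u)-\log\log(1/u)+O(1).\tag{2}$$

**3. A lower bound for the deficiency.** Let $T=T_n$ be any estimator with $d_n<\infty$, and put $D=T-\bar X$.

LEMMA 1. *For every $\delta$, $\ \inf_\theta\,(E_\theta D^2+E_{\theta+\delta}D^2)\le 2d_n/n^2$.*

PROOF. Give $\theta$ the normal prior with mean 0 and variance $\tau^2$, and put $\kappa=n\tau^2/(1+n\tau^2)$. The posterior has mean $\kappa\bar X$ and variance $\kappa/n$. So the prior average of $E_\theta(T-\kappa\bar X)^2$ is at most $(1-\kappa)/n+d_n/n^2$.

As $\tau\to\infty$, the prior average of $(1-\kappa)^2E_\theta\bar X^2$ tends to 0. Hence that of $E_\theta D^2$ is at most $d_n/n^2+o(1)$. The same holds for $E_{\theta+\delta}D^2$, because $E_\theta D^2$ is bounded and a shift by $\delta$ changes the prior by $o(1)$ in total variation.

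In the next lemma, a number added to a sample is added to each coordinate.

LEMMA 2. *Let the sample $Y$ have a density $\ell\in L^2(\Phi^n)$ with respect to $\Phi^n$. Suppose that for every $\theta$ the law of $T(Y+\theta+\delta)$ is within Prokhorov distance $\varepsilon$ of $\mathscr L_{\Phi_\theta}(T)$. Then*
$$E\,\Phi(\sqrt n(\bar Y+\delta))\le\Phi(\varepsilon\sqrt{n/2})+\varepsilon+(1+\|\ell\|_2)\sqrt{2d_n/n}.$$

PROOF. By Strassen's theorem,
$$E\,\Phi\big(\sqrt n\,[T(Y+\theta+\delta)-\theta]\big)\le E_\theta\,\Phi\big(\sqrt n\,[T-\theta+\varepsilon]\big)+\varepsilon .$$
Replace $T$ by the mean on both sides. By the Schwarz inequality, the left side changes by at most $\sqrt n\,\|\ell\|_2(E_{\theta+\delta}D^2)^{1/2}$, and the right side by at most $\sqrt n\,(E_\theta D^2)^{1/2}$. Now use Lemma 1 and the identity $E\Phi(Z+s)=\Phi(s/\sqrt2)$ for a standard normal $Z$.

THEOREM 1. *Let $n$ be large, $\delta\ge1/n$, $n\delta^2\le\bar\Phi(1)$, and $c=z(n\delta^2)$. If $\omega_n(\delta)\le\delta(1+2c)$, then $d_n\gtrsim(n\delta/c)^2$.*

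PROOF. Put $q=n\delta^2$. Then $q\ge\delta\ge1/n$ and $1\le c^2\le2\log n$. Let $G$ have the density
$$1+(\delta/q)\,(1_{\{x>c\}}-1_{\{x<-c\}})$$
with respect to $\Phi$. It arises by moving mass $\delta$, so its translate by $\theta+\delta$ is within Prokhorov distance $\delta$ of $\Phi_\theta$. Lemma 2 therefore applies to a sample $Y$ from $G$, with $\varepsilon=\delta(1+2c)$ and $\|\ell\|_2^2=(1+2/n)^n\le e^2$.

The mean of $G$ is $\mu=2\delta m(c)$, and $\sqrt n(\delta+\mu)=\sqrt q\,(1+2m(c))\lesssim1$. The signed measure $G-\Phi_\mu$ has mass 0, first moment 0 and second moment $-\mu^2$. Moreover $\int|x|^3\,d|G-\Phi_\mu|\lesssim\delta c^3$, as one sees by comparing both laws with $\Phi$. Replace the $Y_i$ one at a time by variables with law $\Phi_\mu$, expanding to second order about 0 in the replaced variable (Lindeberg's method). This gives
$$E\,\Phi(\sqrt n(\bar Y+\delta))=\Phi\big((\delta+\mu)\sqrt{n/2}\big)+O(\mu^2+\delta c^3/\sqrt n).$$
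The argument of $\Phi$ on the right is bounded, and $\delta+\mu-\varepsilon=2\delta(m(c)-c)\asymp\delta/c$. So the main term exceeds $\Phi(\varepsilon\sqrt{n/2})$ by an amount $\asymp\sqrt n\,\delta/c$. Relative to this amount, the remainder is $O(c^4/n)$ and $\varepsilon$ is $O(c^2/\sqrt n)$. Hence Lemma 2 yields $\sqrt n\,\delta/c\lesssim\sqrt{d_n/n}$.

**4. Construction of the estimators.** Put $R=e^{16}$ and $K=4R^2$. Let $q_0>0$ be an absolute constant with $Kq_0\le\bar\Phi(8)$; it will be decreased once, after Lemma 4. In this section and the next, $n$ is large and $1/n\le q\le q_0$.

Put $p_j=2^jKq$ for $j=0,\dots,N$, where $N$ is the last index with $p_N\le\bar\Phi(8)$. Define
$$c_j=z(p_j),\qquad\lambda_0=0,\qquad\lambda_j=2^{j/3}\sqrt{p_j/n}\,\big/c_j\quad(j\ge1).$$
Then $N\le\log_2n$ and $8\le c_N\le\dots\le c_0\le\sqrt{2\log n}$.

Let $\psi_c(x)=\max(-c,\min(x,c))$ and $\Psi_j(t)=n^{-1}\sum_i\psi_{c_j}(x_i-t)$. The Huber estimator $H_j$ is the midpoint of the set of zeros of $\Psi_j$. Starting from $H_0$, we move at each step to the nearest point within $\lambda_j$ of $H_j$:
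$$S_0=H_0,\qquad S_j=\operatorname{median}\{H_j-\lambda_j,\ S_{j-1},\ H_j+\lambda_j\},\qquad T=S_N .$$

The estimator $T$ is odd, translation equivariant, and nondecreasing in each observation. Hence it changes by at most $\delta$ if every observation does. Also $|T|\le\max_j|H_j|$, since $S_j$ lies between $S_{j-1}$ and $H_j$.

From now on $X$ is a sample from $\Phi$. By equivariance, $D=T-\bar X$ is a function of the residuals $X_i-\bar X$, and is therefore independent of $\bar X$. In particular $d_n=n^2ED^2$.

Call a sample $x$ *regular* if $\sum_i\min(x_i^2,c_0^2)\le2n$. By Hoeffding's inequality, $X$ is regular except with negligible probability, even if two of its coordinates are fixed at arbitrary values.

LEMMA 3. *Let $x$ be regular. Then $|H_j(x)|\le\frac87|\Psi_j(0)|<2$ for all $j$. If $y$ differs from $x$ in at most $\gamma n$ coordinates, with $\gamma\le1/10$, then for every $j$*
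$$|T(y)-T(x)|\le2\gamma\,(c_j+10/c_j)+2\lambda_j .$$

PROOF. Put $c=c_j$. At most $8n/c^2$ of the $|x_i|$ exceed $c/2$. So on $[-c/2,c/2]$ the function $\Psi_j$ decreases at a rate of at least $s=1-8/c^2\ge7/8$. Since $|\Psi_j(0)|\le\sqrt2$, the first assertion follows.

Passing to $y$ changes $\Psi_j$ by at most $2c\gamma$. As $|H_j(x)|<c/4$ and $2c\gamma/s<c/4$, we obtain
$$|H_j(y)-H_j(x)|\le2c\gamma/s\le2\gamma(c_j+10/c_j).$$
The right side decreases with $j$, so it also bounds the change of each $H_l$ with $l>j$. Since $|S_j-H_j|\le\lambda_j$ always, $S_j$ changes by at most this bound plus $2\lambda_j$. A median of three numbers changes by no more than the largest of their changes, so the same is true of $S_{j+1},\dots,S_N$.

LEMMA 4. *$ED^2\lesssim q/(n\,z(q)^2)$.*

PROOF. We first show that, with $c=c_j$ and $p=p_j$,
$$E(H_j-\bar X)^6\lesssim\big(p/(nc^2)\big)^3.\tag{3}$$
Put $\rho(x)=x-\psi_c(x)$ and $\bar\rho(t)=n^{-1}\sum_i\rho(X_i-t)$. Let $t=\pm n^{-1/2}$. By (1), $E|\rho(X_1-t)|^k\lesssim p/c^k$ for $k=2,6$. Also $|E\rho(X_1-t)|\lesssim p/\sqrt n$, because this expectation vanishes at $t=0$ and has derivative $-P\{|X_1-t|>c\}$.

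Rosenthal's (1970) inequality states that $E(\sum\xi_i)^6\lesssim(\sum E\xi_i^2)^3+\sum E\xi_i^6$ for independent centered $\xi_i$. Since $np\ge1$ and $pc^2\lesssim1$, it gives
$$E\bar\rho(t)^6\lesssim\Big(\frac p{nc^2}\Big)^3+\frac p{n^5c^6}+\frac{p^6}{n^3}\lesssim\Big(\frac p{nc^2}\Big)^3 .$$

The variable $\bar\rho(\bar X)=-\Psi_j(\bar X)$ is a function of the residuals. It is thus independent of the event $|\bar X|\le n^{-1/2}$, which has probability above $\frac12$. On that event it lies between the two values $\bar\rho(\pm n^{-1/2})$. So its sixth moment obeys the same bound.

If $X$ is regular and $|\bar X|\le2$, the proof of Lemma 3 gives $|H_j-\bar X|\le\frac87|\Psi_j(\bar X)|$. The remaining event has negligible probability, and $|H_j-\bar X|\le2\max_i|X_i|$ always. This proves (3).

By construction, $|S_j-\bar X|\le\max\{|S_{j-1}-\bar X|,\ |H_j-\bar X|-\lambda_j\}$. Therefore
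$$D^2\le(H_0-\bar X)^2+\sum_{j\ge1}\lambda_j^{-4}(H_j-\bar X)^6 ,$$
and (3) yields $ED^2\lesssim(q/n)\sum_j2^{-j/3}c_j^{-2}$. Finally $z(q)^2\lesssim(1+j)c_j^2$ by (2).

We now decrease $q_0$ so that $ED^2\le1/(2n)$.

**5. The modulus of these estimators.** A single gross error may move $T$ by an amount of order $c_0/n$, which is far more than $\delta c_0$ when $n\delta$ is small. The next lemma shows that the law of $T$ is smooth enough for this rare large move to be traded for a sure small one.

LEMMA 5. *Let $\delta\le1/20$, let $j$ satisfy $\lambda_j\le\delta/c_j$, and put $h=2\delta(c_j+12/c_j)$. Then $\omega_n(\delta)\le\delta+h$.*

PROOF. By equivariance we may take $\theta=0$. Let $\pi(\Phi,G)\le\delta$. Take independent copies $(X_i,Y_i')$ of a pair with marginals $\Phi$ and $G$ such that $P\{|X_i-Y_i'|>\delta\}\le\delta$. Put $Y_i=Y_i'$ if $|X_i-Y_i'|>\delta$, and $Y_i=X_i$ otherwise. Then $|T(Y)-T(Y')|\le\delta$ and $P\{Y_i\ne X_i\}\le\delta$. So it suffices to prove that, for all Borel sets $A$,
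$$P\{T(Y)\in A\}\le P\{T(X)\in A^h\}+\delta.\tag{4}$$

Suppose first that $n\delta\ge n^{1/20}$. Except with negligible probability, $X$ is regular and $Y$ differs from it in at most $n\delta(1+n^{-1/100})$ coordinates. Then $|T(Y)-T(X)|\le h$ by Lemma 3, and (4) follows.

For the rest of the proof let $n\delta<n^{1/20}$. Put
$$t_0=n^{-1/2}\log n,\quad t_1=n^{-1/4},\quad M=n^{1/10},\quad b=\frac2n\Big(c_j+\frac{10}{c_j}\Big),\quad b_0=\frac2n\Big(c_0+\frac{10}{c_0}\Big).$$
Then $1/n\le b\le b_0$, and both $h$ and $b_0(M+2)$ are below $n^{-2/3}$.

(a) *The density of $T(X)$.* This density is $f(t)=Eg(t-D)$, where $g(r)=\sqrt n\,\varphi(\sqrt n\,r)$. By treating $|r|\le n^{-0.49}$ and $|r|>n^{-0.49}$ separately, one finds
$$g(r+s)\le(1+n^{-1/7})\,g(r)+\text{a negligible term}\qquad(|s|\le n^{-2/3}).\tag{5}$$
Since $P\{|D|\le n^{-1/2}\}\ge\frac12$, we have $f(t)\ge\exp(-3\log^2n)$ for $|t|\le2t_0$. For such $t$, every negligible term is smaller than $n^{-10}f(t)$.

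Write $u\preceq v$ for $u\le(1+O(n^{-1/7}))v$. By (5), $f(t+s)\preceq f(t)\preceq f(t+s)$ for $|t|\le2t_0$ and $|s|\le n^{-2/3}$.

The variable $\psi_c(X_1)$ is symmetric and bounded by $|X_1|$ in absolute value, so $P\{|\Psi_l(0)|>s\}\le2e^{-ns^2/2}$ for all $l$. Together with Lemma 3 and $|T|\le\max_l|H_l|$, this gives the first of the bounds
$$P\{|T(X)|>t_0/4\}\le n^{-3},\qquad f(t)\le1/n\quad(|t|\ge t_0).\tag{6}$$
The second follows, because then $P\{|D|>t_0/2\}\le2n^{-3}$.

(b) *The probability of crossing a level.* Put $z=z(\delta)$, and let $J$ be the number of $X_i$ below $-z$. We claim that
$$P\{t-bJ<T(X)\le t,\ J\le M\}\preceq n\delta b\,f(t)\qquad(|t|\le2t_0).\tag{7}$$

First let $\delta\ge n^{-3}$. Let $I_i$ be the indicator of $X_i-\bar X<-z+t_1$. Let $X^*$ be $X$ with $X_1$ replaced by an independent copy. Outside an event of negligible probability, $I_1=1$ implies $X_1<-z+2t_1$, and by Lemma 3
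$$|D(X)-D(X^*)|\le b_0+|X_1-X_1^*|/n\le n^{-2/3}.$$
Since $X^*$ is independent of $X_1$, (5) and (1) give
$$E[I_1\,g(t-D)]\preceq\bar\Phi(z-2t_1)f(t)\preceq\delta f(t).\tag{8}$$

Put $J^+=\min(M,\sum_iI_i)$. If $|\bar X|\le t_1$ and $J\le M$, then $J\le J^+$. The pair $(J^+,D)$ is independent of $\bar X$. So, up to negligible terms, the left side of (7) is at most
$$E\int_0^{bJ^+}g(t-D-s)\,ds\preceq nb\,E[I_1\,g(t-D)].$$
Thus (7) follows from (8). In the same way (8) gives
$$P\{t-b<T(X)\le t\mid X_1<-z\}\preceq b f(t).\tag{9}$$

Now let $\delta<n^{-3}$. Note that $z(n^{-3})>c_0+2$. Hence moving $x_1$ within the half-line below $-z(n^{-3})$ affects neither regularity nor any $\Psi_l$ on $[-2,2]$. For regular samples it therefore does not affect $T$. So (9), already proved for $\delta=n^{-3}$, holds for smaller $\delta$ too. It bounds the contribution of $J=1$ to (7) as required.

The contribution of $J\ge2$ is at most $n^2\delta^2P\{|T(X)-t|\le bM\mid X_1,X_2<-z\}$. Replace $X_1,X_2$ by independent standard normal variables. Except with negligible probability, $T$ changes by at most $2b_0$. So the conditional probability is $\lesssim b_0Mf(t)$, and the contribution is $\lesssim n^{-1}\cdot n\delta bf(t)$. This proves (7).

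(c) *Comparison of the quantiles.* The distribution function of $Y_i$ is at least $\Phi-\delta$. For this step only, realize $Y_i$ as its quantile at a uniform variable $U_i$, and put $X_i=\Phi^{-1}(U_i+\delta\bmod1)$. Then $Y_i\le X_i$ unless $X_i<-z$.

By monotonicity, $T(Y)\le T(X)$ if $J=0$. By monotonicity and Lemma 3, $T(Y)\le T(X)+bJ+2\lambda_j$ if $X$ is regular and $J\le M$. The remaining event has probability at most $n\delta$ times a negligible factor, as one sees by conditioning on $X_i<-z$ and summing over $i$. Hence, for $|t|\le2t_0$, (7) and (a) give
$$P\{T(Y)>t+2\lambda_j\}\le P\{T(X)>t\}+(1+O(n^{-1/7}))\,n\delta bf(t)\le P\{T(X)>t-h_1\},$$
where $h_1=(1+n^{-1/8})n\delta b$. Now $h_1+2\lambda_j\le h$, and $T$ is odd. So for $|s|\le\frac32t_0$,
$$P\{T(Y)>s+h\}\le P\{T(X)>s\},\qquad P\{T(Y)<s-h\}\le P\{T(X)<s\}.$$

Put $B=[-t_0,t_0]$. In the quantile coupling of $T(X)$ and $T(Y)$, the two thus differ by at most $h$ whenever $T(Y)\in B$. With (6) this yields
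$$P\{T(Y)\in A\cap B\}\le P\{T(X)\in A^h\cap B\}+2h/n.\tag{10}$$

(d) *The tails.* Return to the original coupling, and condition on $Y_1\ne X_1$. Except with negligible probability, the standard normal sample $X^*$ is regular and differs from $Y$ in at most $M$ coordinates. Then $|T(Y)|\le|T(X^*)|+b_0M$. By (6), the conditional probability of $T(Y)\notin B$ is at most $n^{-2}$. Summing over the $n$ coordinates, we find that $P\{Y\ne X,\ T(Y)\notin B\}\le\delta/n$. Hence
$$P\{T(Y)\in A\setminus B\}\le P\{T(X)\in A\setminus B\}+\delta/n .$$
Adding this to (10) gives (4), since $h\lesssim\delta\sqrt{\log n}$.

THEOREM 2. *Let $n$ be large and $1/n\le q\le q_0$. The estimator of Section* 4 *has $d_n\lesssim nq/z(q)^2$, and for all $\delta\le1/20$*
$$\omega_n(\delta)\le\delta\,(1+2z(\tilde q)),\qquad\text{where }\ \tilde q=\min\{q_0,\ \max(q,\delta\sqrt{nq})\}.$$

PROOF. The bound on $d_n$ is Lemma 4. Let $j$ be the least index with $p_j\ge R\tilde q$; it exists because $p_N>\bar\Phi(8)/2\ge Rq_0$.

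If $j\ge1$, then $2^jKq<2R\tilde q$. This forces $\tilde q>q$, hence $\tilde q\le\delta\sqrt{nq}$, and so $\sqrt{q/n}<2R\delta/(2^jK)$. Therefore
$$c_j\lambda_j=2^{5j/6}\sqrt{Kq/n}\le2R\delta/\sqrt K=\delta .$$
The inequality $c_j\lambda_j\le\delta$ is trivial for $j=0$. So Lemma 5 applies.

By (1) and $c_j\ge8$, we have $\bar\Phi(c_j+12/c_j)\ge e^{-16}p_j\ge\tilde q$. That is, $c_j+12/c_j\le z(\tilde q)$.

**6. The least deficiency for a prescribed modulus.**

DEFINITION. A function $q(\delta)$, defined for small $\delta>0$, is *admissible* iff $q(0+)=0$, $q(\delta)\ge\delta$, $q(\delta)$ is nondecreasing, and $q(\delta)/\delta$ is nonincreasing.

For such a function $q(\delta)/\delta^2$ is continuous and strictly decreasing, and it tends to infinity as $\delta\to0$. So for all large $n$ the equation
$$n\delta^2=q(\delta)$$
has a unique root $\delta_n$, with $1/n\le\delta_n\to0$. Put $q_n=q(\delta_n)$.

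THEOREM 3. *There are absolute constants $a,C>0$ with the following property. Let $q$ be admissible, and consider the condition*
$$\omega(\delta)\le\delta\,(1+2z(q(\delta)))\quad\text{for all sufficiently small }\delta.\tag{11}$$

(i) *Every sequence of estimators satisfying* (11) *has $d_n\ge a\,nq_n/\log(1/q_n)$ for all sufficiently large $n$.*

(ii) *Some sequence of monotone, translation equivariant estimators satisfies* (11) *and has $d_n\le C\,nq_n/\log(1/q_n)$ for all sufficiently large $n$.*

PROOF. Part (i) is Theorem 1 at $\delta=\delta_n$, together with (2).

For (ii), choose $n_1$ so that Theorem 2 applies with $q=q_n$ for all $n\ge n_1$, and use that estimator. Admissibility gives $q(\delta)\le q_n$ for $\delta\le\delta_n$, and $q(\delta)\le\delta q_n/\delta_n=\delta\sqrt{nq_n}$ for $\delta\ge\delta_n$. Hence $q(\delta)\le\tilde q$ as soon as $q(\delta)\le q_0$. So $\omega_n$ obeys (11) on an interval that does not depend on $n\ge n_1$.

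For $n<n_1$ use the median. Strassen's theorem gives $\omega_n(\delta)\le n_1\delta$, which obeys (11) for small $\delta$.

The estimators in (ii) stay within $\lambda_N\le n^{-1/6}$ of a Huber estimator with $8\le c_N\le9$. They therefore have breakdown point $\frac12$.

COROLLARY 1. *Every efficient sequence has $\omega(\delta)/\delta\to\infty$ as $\delta\to0$. Conversely, if $w(\delta)/\delta\to\infty$, then some efficient sequence has $\omega(\delta)\le w(\delta)$ for all small $\delta$.*

PROOF. Fix $u\le\bar\Phi(1)$ and take $n=\lfloor u/\delta^2\rfloor$. If $d_n=o(n)$, the conclusion of Theorem 1 fails for small $\delta$. Hence $\omega(\delta)>\delta(1+2z(u))$, and $u$ was arbitrary.

For the converse, the function $\delta+\bar\Phi(\frac12(w(\delta)/\delta-1))$ tends to 0 with $\delta$. It therefore has a concave nondecreasing majorant $q$ with $q(0+)=0$. This $q$ is admissible, and Theorem 3(ii) applies.

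COROLLARY 2. *Some sequence with bounded deficiency has, for all small $\delta$,*
$$\omega(\delta)\le\delta+\delta\,(8L-8\log L)^{1/2}.$$
*For every sequence with bounded deficiency there is a constant $B$ such that, for all small $\delta$,*
$$\omega(\delta)\ge\delta+\delta\,(8L-8\log L-B)^{1/2}.$$

PROOF. For fixed $\beta\ge1$, (2) gives $z(\beta\delta\sqrt L)^2=2L-2\log L-2\log\beta+O(1)$, where the $O(1)$ is bounded by an absolute constant for small $\delta$.

For the first assertion, apply Theorem 3(ii) to $q(\delta)=\beta\delta\sqrt L$ with $\beta$ large. Here $nq_n=(n\delta_n)^2=\beta^2\log(1/\delta_n)$, so $d_n$ is bounded.

For the second, take $n=\lceil\beta\sqrt L/\delta\rceil$. If $\omega_n(\delta)\le\delta(1+2z(n\delta^2))$, Theorem 1 gives $d_n\gtrsim\beta^2$. This is impossible when $\beta$ is large enough.

**7. The alternative definition of robustness.** Hampel's $\Pi$-robustness allows dependent perturbations of the whole sample. The distance between two unordered samples is taken to be the Prokhorov distance between their empirical distributions.

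DEFINITION. Let $\omega_n^\Pi(\delta)$ be the supremum of the Prokhorov distance between $\mathscr L_{\Phi_\theta}(T_n)$ and the law of $T_n(Y)$. The supremum is over all $\theta$ and all random unordered samples $Y$ whose law is within Prokhorov distance $\delta$ of that of a sample from $\Phi_\theta$. Put $\omega^\Pi=\sup_n\omega_n^\Pi$.

THEOREM 4. *With $\omega^\Pi$ in place of $\omega$, Theorem* 3(ii) *and Corollary* 2 *remain true. Theorem* 3(i) *remains true for admissible $q$ with $q(\delta)\ge\delta\sqrt L$.*

PROOF. Suppose two samples are at distance at most $\delta$. By Strassen's theorem, and because doubly stochastic matrices are mixtures of permutation matrices, they can be ordered so that at most $\delta n$ coordinates differ by more than $\delta$.

If $\delta<1/n$ there are no such coordinates, and $\omega_n^\Pi(\delta)\le\delta$ for every monotone equivariant estimator. If $\delta\ge1/n$, the normal sample is irregular with probability at most $\delta$, and Lemma 3 directly gives the conclusion of Lemma 5 for $\omega^\Pi_n$. Theorem 2 and the upper bounds follow as before.

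Next we prove Theorem 1 for $\omega_n^\Pi$ when $k=n\delta$ is an integer with $k\ge\frac12\sqrt{\log n}$. Put $c'=c+1/c$ and $\nu=n\bar\Phi(c')$. By (1), $\nu\asymp k^2$, so $\nu\ge8k$ for large $n$. Let $A_-$ and $A_+$ count the observations below $-c'$ and above $c'$.

If $A_-(X)\ge\nu/2$, obtain $Y$ by changing the signs of $k$ observations chosen at random among those below $-c'$. Otherwise put $Y=X$. Then $Y+\theta+\delta$ is always within distance $\delta$ of $X+\theta$.

Sign changes preserve $\Phi^n$. Counting preimages, we find that the density of $Y$ satisfies
$$\ell\le1+1_{\{A_-\ge\nu/4\}}\binom{A_+}{k}\Big/\binom{A_-+k}{k}\le1+\exp(4k|A_+-A_-|/\nu).$$
Under $\Phi^n$ we have $E\exp(s(A_+-A_-))\le\exp(2\nu s^2)$ for $|s|\le1$. Taking $s=\pm8k/\nu$ gives $\|\ell\|_2\lesssim1$.

Moreover $\bar Y\ge\bar X+2\delta c'$, except on an event of probability at most $e^{-\nu/8}$, where $\bar Y=\bar X$. Thus
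$$E\,\Phi(\sqrt n(\bar Y+\delta))\ge\Phi\big(\delta(1+2c')\sqrt{n/2}\big)-2\sqrt n\,\delta c'e^{-\nu/8}.$$
The last term is $o(\sqrt n\,\delta/c)$, since $\nu\gtrsim\log n$. Lemma 2 with $\varepsilon=\delta(1+2c)$ now gives $d_n\gtrsim(n\delta/c)^2$, as in Theorem 1.

For Theorem 3(i), take $k=\lfloor n\delta_n\rfloor$ and $\delta=k/n$. The condition on $q$ makes $k\ge\frac12\sqrt{\log n}$ for large $n$. Also $n\delta^2\le q(\delta)$ and $n\delta^2\asymp q_n$, so the bound just proved applies and gives the assertion.

For the lower bound in Corollary 2, take $k=\lceil\beta\sqrt L\rceil$ and $n=\lceil k/\delta\rceil$. Then argue as before, using $\omega^\Pi(\delta)\ge\omega_n^\Pi(k/n)$ and $k/n\ge\delta(1-1/n)$.

**8. Examples.**

(i) Let $q(\delta)=\delta^\alpha$ with $0<\alpha\le1$. The modulus in (11) is then asymptotic to $\delta\sqrt{8\alpha L}$, and $\delta_n=n^{-1/(2-\alpha)}$. The least deficiency has the order
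$$n^{(2-2\alpha)/(2-\alpha)}\big/\log n .$$
For $\alpha=1$ it tends to zero. Halving that modulus ($\alpha=\frac14$) costs of the order of $n^{6/7}/\log n$ observations. Every sequence with $\limsup\omega(\delta)/(\delta\sqrt{8L})<1$ loses at least a positive power of $n$.

(ii) Let $q(\delta)=1/L$. The modulus is asymptotic to $\delta\sqrt{8\log L}$, and the least deficiency has the order $n/(\log n\,\log\log n)$. An almost linear modulus thus permits full efficiency, but the efficiency approaches 1 very slowly.

(iii) Let $T_n$ be the point nearest to $\bar X$ within distance $n^{-1/4}$ of the median. Its deficiency is negligible. Each fixed sample size has a linear modulus, $\omega_n(\delta)\le n\delta$. So has the limit $n\to\infty$, where $T_n$ behaves like the median and has bias $O(\delta)$. Nevertheless Corollary 2 shows that $\omega(\delta)\ge(1-o(1))\,\delta\sqrt{8L}$. The conflict between robustness and efficiency is therefore visible neither at a fixed sample size nor in the limiting functional. It appears when one $\delta$ has to serve all $n$.
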